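# A SHIFTED TRACE MINIMIZATION ALGORITHM WITH A GLOBAL RATE OF CONVERGENCE INDEPENDENT OF THE SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safeguarded shifting strategy is given for the trace minimization algorithm of Sameh and Wisniewski, which computes the $p$ smallest eigenvalues of $Ax=\lambda Bx$, with $A$ symmetric and $B$ symmetric positive definite. Given an upper bound $\varepsilon_0$ on the initial error in the trace, the error after $k$ iterations is at most $2^{-k}\varepsilon_0$, for every such pencil and every starting subspace. An iteration requires $p$ positive definite linear systems, solved to a fixed relative accuracy, and at most $16p+2$ tests of definiteness. If $\gamma=\lambda_{p+1}-\lambda_p>0$, the tests cease after at most $\lceil\log_2\max(4p,38\varepsilon_0/\gamma)\rceil$ iterations, and with exact solves the convergence is then cubic. Given upper bounds on the spread of the spectrum and the condition number of $B$, a randomized implementation needs no factorization of $A$ or $B$. With high probability, its count of matrix–vector products grows at most like $\gamma^{-1/2}$ and contains a single logarithmic factor. Exact arithmetic is assumed.

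**1. Introduction.** This paper concerns the computation of the $p$ smallest eigenvalues, and corresponding eigenvectors, of

$$Ax=\lambda Bx, \tag{1.1}$$

where $A$ and $B$ are real symmetric matrices of order $n>p$ and $B$ is positive definite. The eigenvalues are $\lambda_1\le\dots\le\lambda_n$, with $B$-orthonormal eigenvectors $x_1,\dots,x_n$. We write

$$\gamma=\lambda_{p+1}-\lambda_p,\qquad \rho=\lambda_n-\lambda_1 .$$

The difficult case is that in which $\gamma$ is small and the matrices are too large to be factored.

The trace minimization algorithm of Sameh and Wisniewski [SaWi82] corrects a block of $p$ vectors by solving $p$ constrained quadratic problems. Their main theorem, quoted below as Theorem 1.1, gives convergence from nondeficient starting blocks, with the asymptotic factor $\lambda_j/\lambda_{p+1}$ for column $j$. This factor can be arbitrarily close to one. They therefore shift by Ritz values, which gives cubic local convergence but forfeits the global guarantee, and they control the shifts by a heuristic. Sameh and Tong [SaTo00] later analyzed inexact inner solves and refined the shifts. We know of no global rate for these shifted algorithms.

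Trust-region methods [AbBG07], including a hybrid with trace minimization [ABGS05], combine global convergence to stationary points with superlinear local convergence. Every invariant subspace is stationary, however. The available bounds for reaching a minimizer [GoRo24] grow like a power of $1/\gamma$, as do the linear convergence estimates for gradient methods [AlVa22], [AlVV24]. Bisection has a rate independent of the spectrum, but needs the inertia of indefinite matrices [Parl80]. Among methods that use only matrix–vector products, the strongest global bounds known to us are those of Allen-Zhu and Li [AlLi16], who compute the eigenvectors one at a time. We return to these comparisons in § 4.

We give a shifting strategy under which trace minimization always finds the $p$ smallest eigenvalues. The main result, Theorem 2.7, bounds the error in the trace by $2^{-k}\varepsilon_0$, where $\varepsilon_0$ is a given bound on the initial error. This estimate needs none of three hypotheses of Theorem 1.1: definiteness of $A$, a positive gap, and a nondeficient start. If $\gamma>0$ and the solves are exact, cubic convergence sets in after a number of iterations logarithmic in $1/\gamma$.

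The price is a safeguard, which tests a low-rank modification of the shifted matrix for definiteness. A failed test supplies a vector that lowers the trace by a known amount. A successful test guarantees that the shifted step is effective. In § 3 both the tests and the steps are carried out by the conjugate gradient (CG) method.

Norms without a subscript are two-norms, $\langle D,E\rangle=\operatorname{tr}(D^TE)$, and $\|\cdot\|_F$ is the corresponding norm. A vector in $\mathbb R^n$ is often written $(v,u)$, with $v\in\mathbb R^p$ and $u\in\mathbb R^{n-p}$. Arithmetic is exact throughout.

We first record the theorem to be improved and two classical tools.

THEOREM 1.1 [SaWi82, Theorem 2.2]. *Suppose that $A$ is positive definite, $\gamma>0$, and the starting block has full rank and is not deficient in the wanted eigenvectors. Then in unshifted trace minimization with exact solves, column $j$ converges to an eigenvector for $\lambda_j$, with asymptotic factor at most $\lambda_j/\lambda_{p+1}$.*

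THEOREM 1.2 (Courant–Fischer and Cauchy; see [Parl80]). *Let $M$ be symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Then*

$$\lambda_j=\min_{\dim\mathcal S=j}\ \max_{z\in\mathcal S,\ \|z\|=1}z^TMz=\max_{\dim\mathcal S=n-j+1}\ \min_{z\in\mathcal S,\ \|z\|=1}z^TMz .$$

*The $j$th smallest eigenvalue of a principal submatrix of order $l$ lies in $[\lambda_j,\lambda_{j+n-l}]$.*

THEOREM 1.3 (CS decomposition; see [PaSa81]). *Let $m=\min(p,n-p)$. Every $p$-dimensional subspace of $\mathbb R^n$ has an orthonormal basis*

$$(\cos\theta_i\,v_i,\,-\sin\theta_i\,u_i),\quad i\le m,\qquad\qquad (v_i,0),\quad m<i\le p, \tag{1.2}$$

*where $v_1,\dots,v_p$ are orthonormal, $u_1,\dots,u_m$ are orthonormal, and $0\le\theta_i\le\pi/2$.*

**2. Computing eigenvalues by shifted trace minimization.** We use the terminology of [SaWi82].

DEFINITION. A *section* is an $n\times p$ matrix $Y=[y_1,\dots,y_p]$ satisfying

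$$Y^TBY=I,\qquad Y^TAY=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p),\qquad \sigma_1\le\dots\le\sigma_p. \tag{2.1}$$

Its *trace error* is

$$\phi=\phi(Y)=\sum_{j=1}^p(\sigma_j-\lambda_j). \tag{2.2}$$

Every $p$-dimensional subspace is spanned by a section, obtained by the Rayleigh–Ritz procedure. Let $\mathcal N(Y)=\{d:Y^TBd=0\}$. For the analysis only, let $Y_\perp$ be a $B$-orthonormal basis of $\mathcal N(Y)$. In the basis $[Y,Y_\perp]$ the form $B$ becomes the identity and $A$ becomes

$$M=\begin{bmatrix}\Sigma&R^T\\R&C\end{bmatrix}. \tag{2.3}$$

Let $\chi$ be the smallest eigenvalue of $C$.

By Theorem 1.2, the terms of (2.2) are nonnegative, so $0\le\sigma_j-\lambda_j\le\phi$. Similarly, the $i$th eigenvalue of $C$ is at most $\lambda_{p+i}$, and the differences sum to $\phi$. Hence

$$\gamma-2\phi\le\chi-\sigma_p\le\gamma. \tag{2.4}$$

All constructions below are unaffected by adding a multiple of $B$ to $A$. In a proof we may therefore assume that $\sigma_p=0$.

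For unit vectors $u\in\mathbb R^{n-p}$ and $v\in\mathbb R^p$, put

$$\alpha(u,v)=u^TCu-v^T\Sigma v\ \ge\ \chi-\sigma_p,\qquad \beta(u,v)=u^TRv. \tag{2.5}$$

We call a system of vectors $u_i,v_i$ as in Theorem 1.3 a *frame*, and write $\alpha_i=\alpha(u_i,v_i)$ and $\beta_i=\beta(u_i,v_i)$. If a section $Y'$ spans the subspace (1.2), evaluation of the trace in that basis gives

$$\phi(Y')-\phi(Y)=\sum_{i=1}^m\left(\alpha_i\sin^2\theta_i-2\beta_i\sin\theta_i\cos\theta_i\right). \tag{2.6}$$

The following theorem splits the trace error into planar contributions and relates it to the errors in the vectors. Principal angles are used for a similar purpose in [AlVa22, § 4], where the first inequality in (2.8) also appears.

THEOREM 2.1. *Choose the frame and angles for which* (1.2) *represents $\operatorname{span}(x_1,\dots,x_p)$. There are numbers $\gamma_i\ge\gamma$ such that, with $\phi_i=\gamma_i\sin^2\theta_i$,*

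$$\phi=\sum_{i=1}^m\phi_i,\qquad \alpha_i=\gamma_i-2\phi_i,\qquad \beta_i^2=\phi_i(\alpha_i+\phi_i). \tag{2.7}$$

*If $\rho>0$, let $\operatorname{sep}_j$ be the distance from $\lambda_j$ to the nearest different eigenvalue, and let $\vartheta_j$ be the $B$-angle between $y_j$ and the eigenspace of $\lambda_j$. Then*

$$\gamma\sum_{i=1}^m\sin^2\theta_i\le\phi,\qquad \sin^2\vartheta_j\le\frac{2\rho\phi}{\operatorname{sep}_j^2}. \tag{2.8}$$

*Proof.* The vector $w_i=(\cos\theta_i\,v_i,-\sin\theta_i\,u_i)$ lies in the invariant subspace, and $w_i'=(\sin\theta_i\,v_i,\cos\theta_i\,u_i)$ is orthogonal to that subspace. Thus $w_i^TMw_i'=0$, and

$$\gamma_i:=w_i'^TMw_i'-w_i^TMw_i\ge\gamma .$$

Since $(v_i,0)=\cos\theta_i\,w_i+\sin\theta_i\,w_i'$ and $(0,u_i)=-\sin\theta_i\,w_i+\cos\theta_i\,w_i'$, we have

$$\alpha_i=\gamma_i(\cos^2\theta_i-\sin^2\theta_i),\qquad \beta_i=\gamma_i\sin\theta_i\cos\theta_i .$$

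The $i$th term of (2.6) is therefore $-\phi_i$. This proves (2.7) and the first part of (2.8).

Let $r_j=Re_j$. If $r_j\ne0$, let $\sigma_-\le\sigma_+$ be the Ritz values of $M$ on the plane spanned by $(e_j,0)$ and $(0,r_j)$. A rotation in this plane lowers the trace by $\sigma_j-\sigma_-$, which is consequently at most $\phi$. Hence

$$\|r_j\|^2=(\sigma_j-\sigma_-)(\sigma_+-\sigma_j)\le\rho\phi .$$

It follows that

$$\operatorname{sep}_j^2\sin^2\vartheta_j\le\|(M-\lambda_jI)(e_j,0)\|^2=\|r_j\|^2+(\sigma_j-\lambda_j)^2\le2\rho\phi.\qquad\square$$

**2.1. The shifted step.** Given an *offset* $\mu\ge0$, we give column $j$ the shift $\nu_j=\sigma_j-\mu$ and consider the problems

$$\text{minimize }(y_j-d)^T(A-\nu_jB)(y_j-d)\quad\text{over }d\in\mathcal N(Y),\qquad j=1,\dots,p. \tag{2.9}$$

The choice $\mu=0$ gives the Ritz shifts of [SaWi82, § 3]. If $\chi-\sigma_p+\mu>0$, the problems are strictly convex. Let $d_j^*$ be their solutions. We allow any approximations $d_j\in\mathcal N(Y)$ such that

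$$\|d_j-d_j^*\|_j\le\tfrac16\|d_j^*\|_j,\qquad\text{where }\|d\|_j^2=d^T(A-\nu_jB)d. \tag{2.10}$$

The matrix $Y-[d_1,\dots,d_p]$ has rank $p$, because its product with $Y^TB$ is the identity. A *step with offset $\mu$* replaces $Y$ by a section $Y^+$ spanning the range of this matrix.

Write $[d_1,\dots,d_p]=Y_\perp D$. Up to a constant, the sum of the objectives in (2.9) is

$$q(D)=\langle D,\mathcal LD\rangle-2\langle R,D\rangle,\qquad \mathcal LD=CD-D\Sigma+\mu D .$$

The operator $\mathcal L$ is symmetric, with smallest eigenvalue $\chi-\sigma_p+\mu$. We call

$$\psi=-\min_D q(D)=\langle R,\mathcal L^{-1}R\rangle$$

the *predicted decrease*. Squaring (2.10) and summing over $j$ gives

$$q(D)\le-\tfrac{35}{36}\psi. \tag{2.11}$$

For any frame, $q(\sum_i\tau_iu_iv_i^T)=\sum_i[(\alpha_i+\mu)\tau_i^2-2\beta_i\tau_i]$. Minimizing over the $\tau_i$, we find

$$\psi\ge\sum_{i=1}^m\frac{\beta_i^2}{\alpha_i+\mu}\qquad\text{for every frame.} \tag{2.12}$$

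We shall apply (2.12) to two frames, that of the computed correction and that of the wanted eigenspace.

DEFINITION. A section is *$\mu$-safe* if $2|\beta(u,v)|<\alpha(u,v)+\mu$ for all unit vectors $u,v$.

A $\mu$-safe section satisfies $\chi-\sigma_p+\mu>0$, so the step is defined.

THEOREM 2.2. *If $Y$ is $\mu$-safe, every step with offset $\mu$ satisfies*

$$\phi(Y^+)\le\phi(Y)-\tfrac23\psi .$$

*Proof.* Take a singular value decomposition $D=\sum_{i=1}^m\tau_iu_iv_i^T$, with $\tau_i\ge0$. The range of $Y^+$ is represented by (1.2) with $\tan\theta_i=\tau_i$. Put $\eta_i=\alpha_i+\mu$ and $q_i=\eta_i\tau_i^2-2\beta_i\tau_i$. Since $\mu\ge0$, (2.6) gives

$$\phi(Y^+)-\phi(Y)\le\sum_i\frac{q_i}{1+\tau_i^2}=q(D)+\sum_i\frac{\tau_i^2}{1+\tau_i^2}(-q_i).$$

A term of the last sum is positive only if $\beta_i>0$ and $\tau_i=\xi\beta_i/\eta_i$ for some $0<\xi<2$. In that case $-q_i=\xi(2-\xi)\beta_i^2/\eta_i$, and safety gives

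$$\frac{\tau_i^2}{1+\tau_i^2}\le\frac{\tau_i}2\le\frac\xi4 .$$

As $\xi^2(2-\xi)\le32/27$, the term is at most $\frac8{27}\beta_i^2/\eta_i$. By (2.11) and (2.12),

$$\phi(Y^+)-\phi(Y)\le\left(-\tfrac{35}{36}+\tfrac8{27}\right)\psi\le-\tfrac23\psi.\qquad\square$$

For $p=1$, the factor $1/(1+\tau_1^2)$ in this proof is the ratio of actual to predicted decrease used by the implicit trust-region method [BaAG08].

We next show that the predicted decrease accounts for the whole trace error, up to a term proportional to the offset.

THEOREM 2.3. *Let $\omega\ge0$, $\mu=2\omega$ and $\chi-\sigma_p>-\omega$. Then $\psi\ge\phi-p\omega$. If in addition $\gamma\ge6\omega$, then $\psi\ge\frac34\phi$.*

*Proof.* Apply (2.12) to the frame of Theorem 2.1. By (2.7),

$$\phi-\psi\le\sum_{i=1}^m\frac{\phi_i(2\omega-\phi_i)}{\alpha_i+2\omega}.$$

Each numerator is at most $\omega^2$ and each denominator exceeds $\omega$. Every term is thus at most $\omega$, which proves the first assertion. If $\gamma\ge6\omega$, then

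$$\alpha_i+2\omega=\gamma_i-2\phi_i+2\omega\ge4(2\omega-\phi_i),$$

so the $i$th term is at most $\phi_i/4$. □

**2.2. Choice of the shifts.** It remains to obtain a section that is safe for a small offset. For this purpose we introduce

$$H(Y)=A-\sigma_pB+2BY(\sigma_pI-\Sigma)Y^TB. \tag{2.13}$$

The last term has the form used in Hotelling's deflation (see [Parl80]). Here it reflects the Ritz values about $\sigma_p$, for in the coordinates (2.3), $H(Y)$ becomes

$$\begin{bmatrix}\sigma_pI-\Sigma&R^T\\R&C-\sigma_pI\end{bmatrix}. \tag{2.14}$$

The next two theorems treat the two possible outcomes of testing $H(Y)+\omega B$ for definiteness.

THEOREM 2.4. *If $\omega>0$ and $H(Y)+\omega B$ is positive definite, then $Y$ is $2\omega$-safe, and*

$$\chi-\sigma_p>-\omega,\qquad \gamma<2\omega+2\max(\chi-\sigma_p,0). \tag{2.15}$$

*Proof.* Let $\sigma_p=0$. Evaluating the positive definite form at $(v,\pm u)$, with $u,v$ unit vectors, gives $\alpha\pm2\beta+2\omega>0$. This is safety. Evaluating it at $(0,u)$ gives $\chi>-\omega$.

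The vectors $(\xi e_p,u)$ form a subspace of dimension $n-p+1$ on which (2.3) and (2.14) have the same quadratic form. Theorem 1.2 therefore gives $\lambda_p>-\omega$.

For an arbitrary $z=(v,u)$, evaluation at $(v,-u)$ gives

$$v^T\Sigma v+2u^TRv\le u^TCu+\omega\|z\|^2,$$

and hence $z^TMz\le2u^TCu+\omega\|z\|^2$. Restrict $u$ to the multiples of an eigenvector of $C$ for $\chi$. The resulting subspace has dimension $p+1$, so $\lambda_{p+1}\le2\max(\chi,0)+\omega$. Combining the two eigenvalue bounds completes the proof. □

THEOREM 2.5. *Suppose that $z\ne0$ and $z^TH(Y)z\le-\eta\,z^TBz$, where $\eta>0$. Then $z$ is not in the range of $Y$. If $Y'$ consists of the $p$ lowest Ritz vectors from the range of $[Y,z]$, then*

$$\phi(Y')\le\phi(Y)-\eta/2 .$$

*Proof.* Let $\sigma_p=0$. The first assertion holds because the leading block of (2.14) is positive semidefinite. In the coordinates (2.3), write $z=(\xi v,\xi'u)$ with unit vectors $u,v$ and $\xi'\ne0$. Put $\zeta=-v^T\Sigma v\ge0$ and $\beta=u^TRv$.

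Let $\hat\sigma$ be the largest Ritz value on the enlarged subspace, so that $\hat\sigma\ge\sigma_p=0$. The sum of all $p+1$ Ritz values is $\operatorname{tr}\Sigma+u^TCu$. The decrease in the trace is therefore $\delta=\hat\sigma-u^TCu$. The form $\hat\sigma I-M$ is positive semidefinite on the plane spanned by $(v,0)$ and $(0,u)$, whence

$$\beta^2\le(\hat\sigma+\zeta)\delta .$$

Suppose that $\delta<\eta/2$. Then

$$(\zeta+\eta)(u^TCu+\eta)>(\zeta+\eta)(\hat\sigma+\eta/2)\ge\tfrac\eta2(\hat\sigma+\zeta)\ge\beta^2 .$$

Since $\zeta+\eta>0$, the form $H(Y)+\eta B$ is positive definite on this plane. The plane contains $z$, which contradicts the hypothesis. □

We call the replacement of $Y$ by $Y'$ an *exchange*.

**2.3. The choice of Ritz values as shifts.** With $\mu=0$ and exact solves, the step is Newton's method on the Grassmann manifold, whose local cubic convergence is known [EdAS98], [ASVM04]. We need an explicit region in which this choice is safe. The region and the constant below depend on the spectrum only through $\gamma$.

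THEOREM 2.6. *Let $\gamma>0$ and $\phi(Y)\le\gamma/8$. Then $Y$ is $0$-safe, and every step with offset zero satisfies $\phi(Y^+)\le\phi(Y)/3$. If the problems* (2.9) *are solved exactly, then*

$$\phi(Y^+)\le5\,\phi(Y)^3/\gamma^2. \tag{2.16}$$

*Proof.* By (2.4) and (2.5), $\alpha(u,v)\ge\frac34\gamma\ge6\phi$ for all unit $u,v$. Choose the sign of $u$ so that $\beta\ge0$, and apply (2.6) with one nonzero angle, of tangent $1/2$. The trace cannot fall by more than $\phi$, so $\frac45(\alpha/4-\beta)\ge-\phi$. Thus

$$\beta\le\tfrac14\alpha+\tfrac54\phi\le\tfrac{11}{24}\alpha<\tfrac12\alpha,$$

and $Y$ is $0$-safe. Theorem 2.2, Theorem 2.3 with $\omega=0$, and $\phi(Y^+)\ge0$ now give

$$\phi\le\psi\le\tfrac32\phi,\qquad \phi(Y^+)\le\phi/3. \tag{2.17}$$

Suppose that the solves are exact, so that $R=CD-D\Sigma$, and let $\sigma_p=0$. Orthonormal bases of the new subspace and of its complement are

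$$\begin{bmatrix}I\\-D\end{bmatrix}(I+D^TD)^{-1/2},\qquad \begin{bmatrix}D^T\\I\end{bmatrix}(I+DD^T)^{-1/2}.$$

Moreover,

$$\begin{bmatrix}D&I\end{bmatrix}M\begin{bmatrix}I\\-D\end{bmatrix}=-DR^TD=-D\,(D^TCD)-(-D\Sigma D^T)\,D .$$

The two matrices in parentheses are positive semidefinite, so their Frobenius norms are bounded by their traces. These traces sum to $\psi$. The off-diagonal block $R^+$ belonging to $Y^+$ therefore satisfies $\|R^+\|_F\le\|D\|\psi$. We also have

$$\|D\|^2\le\frac{\psi}{\chi-\sigma_p}\le\frac{4\psi}{3\gamma}.$$

Since $\phi(Y^+)\le\gamma/24$, we may apply (2.4) and (2.17) to $Y^+$. If $\psi^+$ is its predicted decrease for offset zero, then

$$\phi(Y^+)\le\psi^+\le\frac{12}{11\gamma}\|R^+\|_F^2\le\frac{16\,\psi^3}{11\,\gamma^2}\le\frac{54\,\phi^3}{11\,\gamma^2}.\qquad\square$$

Apart from the factor 5, (2.16) is best possible. For $n=2$ and $p=1$ we have $\phi=\gamma\sin^2\theta$, and the step replaces $\tan\theta$ by $\tan^3\theta$. Hence $\phi(Y^+)\sim\phi^3/\gamma^2$ as $\theta\to0$.

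**2.4. The algorithm and its rate of convergence.** The safeguard need not decide definiteness exactly.

DEFINITION. A *test of $G$ on $\mathcal V$ at level $\omega$*, for a symmetric matrix $G$ and a subspace $\mathcal V$, has one of two outcomes. It may *accept*, provided that $G$ is positive definite on $\mathcal V$. Otherwise it returns a nonzero $z\in\mathcal V$ with $z^TGz\le\frac\omega2z^TBz$.

An attempted Cholesky factorization of the restriction of $G$ is such a test. A version without factorization is given in § 3.

The algorithm starts from any section $Y_0$ and any positive number $\varepsilon_0\ge\phi(Y_0)$. If $A$ is positive definite, $\varepsilon_0=\operatorname{tr}(Y_0^TAY_0)$ will do. In general, one may take $\operatorname{tr}(Y_0^TAY_0)-p\nu$ for any $\nu<\lambda_1$. Set

$$\varepsilon_k=2^{-k}\varepsilon_0,\qquad \omega_0=\frac{\varepsilon_0}{4p}.$$

If $\varepsilon_k>\omega_k$, iteration $k$ starts with $Y=Y_k$ and proceeds as follows, with all tests at level $\omega_k$.

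(i) Test $H(Y)+\omega_kB$ on $\mathbb R^n$. If a vector $z$ is returned, make an exchange with it and repeat (i).

(ii) Test $A-(\sigma_p+8\omega_k)B$ on $\mathcal N(Y)$. Put $\omega_{k+1}=\omega_k$ if the test accepts, and $\omega_{k+1}=\omega_k/2$ otherwise.

(iii) Obtain $Y_{k+1}$ from $Y$ by a step with offset $2\omega_k$.

If $\varepsilon_k\le\omega_k$, iteration $k$ consists only of a step with offset zero, and $\omega_{k+1}=\omega_k$.

The algorithm does not use the value of $\gamma$. Our main result is the following.

THEOREM 2.7. *Let $A$ be symmetric, $B$ symmetric positive definite, and $1\le p<n$. Let $Y_0$ be any section, and let $\varepsilon_0\ge\phi(Y_0)$ be positive. Then the algorithm is well defined, and all the problems* (2.9) *that it meets are strictly convex. The following hold for all admissible test outcomes and all corrections satisfying* (2.10).

(a) *The trace never increases, each iteration makes at most $16p+2$ tests, and*

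$$\phi(Y_k)\le2^{-k}\varepsilon_0,\qquad k=0,1,2,\dots. \tag{2.18}$$

*In particular, the $j$th Ritz value converges to $\lambda_j$, and column $j$ approaches the eigenspace of $\lambda_j$ according to* (2.8), *even if $\gamma=0$.*

(b) *If $\gamma>0$, there is an index*

$$k_*\le\left\lceil\log_2\max\left(4p,\frac{38\varepsilon_0}{\gamma}\right)\right\rceil$$

*such that every iteration $k\ge k_*$ uses Ritz shifts, makes no tests, and satisfies $\phi(Y_{k+1})\le\phi(Y_k)/3$.*

(c) *If $\gamma>0$ and the problems* (2.9) *are solved exactly for $k\ge k_*$, then for these $k$*

$$\phi(Y_{k+1})\le\frac{5\,\phi(Y_k)^3}{\gamma^2},\qquad \phi(Y_k)\le\gamma\,3^{-3^{k-k_*}} .$$

*Proof.* We show by induction that

$$\phi(Y_k)\le\varepsilon_k\le4p\omega_k, \tag{2.19}$$

$$\varepsilon_k=4p\omega_k\quad\text{or}\quad\gamma>8\omega_k, \tag{2.20}$$

$$\omega_k\ge\min(\omega_0,\gamma/38). \tag{2.21}$$

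These statements hold for $k=0$. Assume them for $k$.

Suppose first that $\varepsilon_k>\omega_k$. A vector returned in (i) satisfies the hypothesis of Theorem 2.5 with $\eta=\omega_k/2$. Each exchange therefore lowers the trace by at least $\omega_k/4$. By (2.19) there are at most $16p$ exchanges, and hence at most $16p+2$ tests.

Let $Y$ be the section accepted in (i). By Theorem 2.4, both Theorem 2.2 and Theorem 2.3 apply to step (iii). If $\varepsilon_k=4p\omega_k$, they give

$$\phi(Y_{k+1})\le\tfrac13\phi(Y)+\tfrac23p\omega_k\le\tfrac13\varepsilon_k+\tfrac16\varepsilon_k=\varepsilon_{k+1}.$$

If $\gamma>8\omega_k$, they give

$$\phi(Y_{k+1})\le\left(1-\tfrac23\cdot\tfrac34\right)\phi(Y)\le\varepsilon_{k+1}.$$

Since $\omega_{k+1}\ge\omega_k/2$, (2.19) holds for $k+1$.

If test (ii) accepts, then $\gamma\ge\chi-\sigma_p>8\omega_k$ by (2.4). As $\omega_{k+1}=\omega_k$, both (2.20) and (2.21) persist. If it returns a vector, then $\chi-\sigma_p\le\frac{17}2\omega_k$, and (2.15) gives $\gamma<19\omega_k$. Thus $\omega_{k+1}>\gamma/38$, which proves (2.21). Either alternative in (2.20) survives the halving of both $\varepsilon_k$ and $\omega_k$.

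Suppose next that $\varepsilon_k\le\omega_k$. The first alternative in (2.20) is then impossible, so

$$\gamma>8\omega_k\ge8\phi(Y_k).$$

Theorem 2.6 gives $\phi(Y_{k+1})\le\phi(Y_k)/3$. Since $\omega_{k+1}=\omega_k$, all three statements persist. This completes the induction. The trace never increases, by Theorems 2.2 and 2.5, and (a) follows.

Once $\varepsilon_k\le\omega_k$ holds, it holds at every later iteration. Let $k_*$ be the first such index. By (2.21), the inequality holds as soon as $2^{-k}\varepsilon_0\le\min(\omega_0,\gamma/38)$. This proves (b).

The first inequality in (c) is (2.16). It says that $\xi_k=\sqrt5\,\phi(Y_k)/\gamma$ satisfies $\xi_{k+1}\le\xi_k^3$. Since $\xi_{k_*}\le\sqrt5/8<1/3$, the second inequality follows. □

**3. Computational aspects.** We now implement the algorithm using $A$ and $B$ only in products with vectors. Assume that positive numbers

$$\bar\rho\ge\lambda_n-\lambda_1,\qquad \bar\kappa\ge\|B\|\,\|B^{-1}\|$$

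are known, and take $\varepsilon_0=p\bar\rho$. This bounds the trace error of every section, and gives $\omega_k\le\omega_0=\bar\rho/4$.

By (2.13),

$$H(Y)\preceq[(\lambda_n-\sigma_p)+2(\sigma_p-\lambda_1)]B\preceq2\rho B .$$

Consequently, every matrix $G$ that is tested, and every matrix $G=A-\nu_jB$, satisfies

$$G\preceq3\bar\rho B. \tag{3.1}$$

As in [SaWi82, § 2.3], CG is confined to $\mathcal N(Y)$ by the Euclidean orthogonal projector onto that subspace. We recall its error bound.

THEOREM 3.1 (see [Luen73]). *On a positive definite system with condition number at most $\kappa$, $l$ steps of* CG *multiply the energy norm of the error by at most*

$$2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^l\le2e^{-2l/\sqrt\kappa}.$$

At iteration $k$ we have $A-\nu_jB\succeq\omega_kB$ on $\mathcal N(Y)$. For offset $2\omega_k$ this follows from (2.15). For offset zero it follows from $\chi-\sigma_p\ge\frac34\gamma>6\omega_k$. By (3.1), the restricted system has condition number at most $3\bar\kappa\bar\rho/\omega_k$. Starting from $d=0$, criterion (2.10) is therefore met after

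$$\left\lceil3\sqrt{\bar\kappa\bar\rho/\omega_k}\right\rceil \tag{3.2}$$

steps.

For the tests we use CG with a random right-hand side. This device is that of Royer, O'Neill and Wright [RoOW20], which rests on the analysis of random starting vectors in [KuWo92]. We include the proof for the form needed here.

To test $G$ on $\mathcal V$ at level $\omega$, let $\tilde G$ be the Euclidean compression of $G-\frac\omega2B$ to $\mathcal V$. Draw a fresh standard Gaussian vector $w\in\mathcal V$, and apply CG to $\tilde Gx=w$, starting from zero. If a search direction $z$ has $z^T\tilde Gz\le0$, return it. Accept if $l+1$ steps are completed, or if the residual vanishes earlier. A returned vector is always admissible, so only acceptance can be wrong.

THEOREM 3.2. *Let $G$ satisfy* (3.1), *let $0<\omega\le\bar\rho$ and $0<\delta_0\le1/2$, and put*

$$\kappa=\frac{6\bar\kappa\bar\rho}{\omega},\qquad l=\left\lceil\frac{\sqrt\kappa}2\log_2\frac{2\sqrt{n\kappa}}{\delta_0}\right\rceil .$$

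*If $G$ is not positive definite on $\mathcal V$, the procedure accepts with probability at most $\delta_0$.*

*Proof.* Put $\eta=\omega/(2\|B^{-1}\|)$. The smallest eigenvalue of $\tilde G$ is at most $-\eta$, and the largest is at most $\kappa\eta$. Let $w_1$ be the component of $w$ along a unit eigenvector for the smallest eigenvalue, and let $w'$ be the remaining part of $w$.

If the procedure accepts, its search directions are conjugate, have positive curvature, and span $\{f(\tilde G)w:\deg f\le l\}$. Thus $\tilde G$ is positive definite on this space. Take $f(\xi)=T_l(1-2\xi/(\kappa\eta))$, where $T_l$ is the Chebyshev polynomial. Then $|f|\le1$ on $[0,\kappa\eta]$. For $\xi\le-\eta$ we have, since $\kappa\ge6$,

$$f(\xi)\ge T_l(1+2/\kappa)\ge\tfrac12(1+2/\sqrt\kappa)^l\ge\tfrac12\,2^{2l/\sqrt\kappa}\ge\sqrt{n\kappa}/\delta_0 .$$

Acceptance therefore implies

$$0\le w^Tf(\tilde G)\tilde Gf(\tilde G)w\le-\frac{\eta n\kappa}{\delta_0^2}w_1^2+\kappa\eta\|w\|^2 .$$

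Hence $|w_1|\le\delta_0\|w\|/\sqrt n$. As $\delta_0\le1/2$, this gives $|w_1|\le2\delta_0\|w'\|/\sqrt{3n}$.

The standard normal variable $w_1$ is independent of $w'$, and $\mathbb E\|w'\|\le\sqrt n$. The probability of the last inequality is therefore at most $\sqrt{2/\pi}\,(2/\sqrt3)\,\delta_0<\delta_0$. □

THEOREM 3.3. *Let $0<\tau\le\bar\rho/2$ and $0<\delta<1$. From any section $Y_0$, run $K=\lceil\log_2(\bar\rho/\tau)\rceil$ iterations with $\varepsilon_0=p\bar\rho$. Use* (3.2) *for the solves, and Theorem* 3.2 *with $\delta_0=\delta/((16p+2)K)$ for the tests. With probability at least $1-\delta$, the mean eigenvalue error $\phi(Y_K)/p$ is at most $\tau$, and the number of products of $A$ or $B$ with a vector is*

$$O\!\left(p\,\sqrt{\frac{\bar\kappa\bar\rho}{\max(\gamma,\tau)}}\ \log\frac{n\bar\kappa\bar\rho}{\delta\tau}\right). \tag{3.3}$$

*The implied constant is absolute, and $O(p)$ vectors of length $n$ are stored.*

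*Proof.* The induction in Theorem 2.7 is valid up to the first wrong acceptance. Such an acceptance must therefore occur among the first $(16p+2)K$ tests. By Theorem 3.2, applied conditionally on the earlier tests, its probability is at most $\delta$. Assume that none occurs. Then (2.18) gives $\phi(Y_K)\le p\tau$.

For $k<K$ we have $\varepsilon_k>p\tau$, so (2.19) gives $\omega_k>\tau/4$. Since $\omega_0\ge\gamma/4$, (2.21) gives $\omega_k\ge\gamma/38$. Thus

$$\omega_k\ge\max(\gamma,\tau)/38. \tag{3.4}$$

Let $L$ denote the logarithm in (3.3). Then $K=O(L)$. By (3.2) and (3.4), the cost of the $pK$ solves is within (3.3).

Fix a value $\omega$ taken by the sequence $\omega_k$, $k<K$. When it is first used, the trace error is at most $4p\omega$. There are consequently at most $16p$ exchanges at this level in total. An iteration makes tests at this level only if $\omega<\varepsilon_k\le4p\omega$, which holds for at most $\lceil\log_24p\rceil$ indices. Each such iteration makes two tests that do not lead to an exchange.

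There are thus $O(p)$ tests at level $\omega$, each costing $O(L\sqrt{\bar\kappa\bar\rho/\omega})$ products. The distinct levels form a geometric sequence bounded below by (3.4). Their total cost is therefore within (3.3).

Finally, if $AY$ and $BY$ are stored, an exchange needs $O(1)$ new products and a new section needs $O(p)$. Besides these blocks, we store only the corrections, a basis for the projector, and the CG vectors. □

The remaining arithmetic amounts to $O(np)$ operations per CG step. Each exchange or new section requires a further $O(np^2)$ operations and an eigenvalue problem of order at most $p+1$.

**4. Comparison with other methods.** Theorem 2.7 concerns a modified algorithm, and some modification is unavoidable. Start the unshifted algorithm from

$$[x_1,\dots,x_{p-1},\ \cos\theta\,x_p+\sin\theta\,x_{p+1}].$$

Each exact step multiplies $\tan\theta$ by $\lambda_p/\lambda_{p+1}$, so the factor in Theorem 1.1 is attained. A fixed reduction of the error then takes a number of iterations of order $\lambda_{p+1}/\gamma$, whereas (2.18) is independent of the gap.

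Nor can shifts alone remove the hypothesis on the starting block, since $R=0$ at every section made of eigenvectors. The exchanges are what move the iteration away from such sections. The heuristic of [SaWi82, § 3] stops CG when it meets a nondescent step. Our safeguard instead uses a direction of negative curvature, as is customary in nonconvex optimization, and it tests (2.13) so that acceptance also controls the coupling block $R$.

The closest earlier work in aim is the hybrid of Absil, Baker, Gallivan and Sameh [ABGS05], which passes from trace minimization to a trust-region method to obtain superlinear convergence. Goyens and Royer [GoRo24] bound the number of Riemannian trust-region iterations by powers of the reciprocals of the strict saddle parameters, plus a term that grows slowly with the accuracy. For the Rayleigh quotient those parameters are proportional to the gap [GoRo24, Example 2.2]. In Theorem 2.7, both the number of iterations and the number of tests before the cubic phase are logarithmic in $1/\gamma$.

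The idea of moving a shift geometrically toward an eigenvalue, while keeping the systems definite, underlies the shift-and-invert method of Garber et al. [GHJK16]. Allen-Zhu and Li [AlLi16] combine it with deflation for generalized problems, improving the $1/\gamma$ dependence of [GJKN16] to $\gamma^{-1/2}$. An accelerated block power method is given in [MaJo19].

Applied to the smallest eigenvalues of (1.1), the bound of [AlLi16] is of order $p\sqrt{\kappa(B)(\lambda_n-\lambda_p)/\gamma}$ products, multiplied by several logarithmic factors. Here $\kappa(B)$ is the condition number of $B$. The logarithms arise from the number of shifts, the number of power steps and the accuracy of the inner solves. Suppose that $\bar\kappa$ is of the order of $\kappa(B)$, and $\bar\rho$ of the order of $\lambda_n-\lambda_p$. Then (3.3) has the same algebraic factor and a single logarithm, and it requires no estimate of the gap. This comparison concerns the total number of products, since their method uses fewer products with $A$ than with $B$. For $B=I$, block Lanczos already has bounds of this order [Saad80], and we claim no gain in products there.

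All of these comparisons concern proved worst-case bounds. The constants have not been optimized, and we have made neither numerical experiments nor an analysis of rounding errors.

**REFERENCES**

[AbBG07] P.-A. Absil, C. G. Baker and K. A. Gallivan, *Trust-region methods on Riemannian manifolds*, Found. Comput. Math., 7 (2007), pp. 303–330.

[ABGS05] P.-A. Absil, C. G. Baker, K. A. Gallivan and A. Sameh, *Adaptive model trust region methods for generalized eigenvalue problems*, in Computational Science – ICCS 2005, Springer, Berlin, 2005, pp. 33–41.

[AlLi16] Z. Allen-Zhu and Y. Li, *Doubly accelerated methods for faster CCA and generalized eigendecomposition*, arXiv:1607.06017, 2016.

[AlVa22] F. Alimisis and B. Vandereycken, *Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent*, arXiv:2209.03480, 2022.

[AlVV24] F. Alimisis, S. Vary and B. Vandereycken, *A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem*, arXiv:2406.18433, 2024.

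[ASVM04] P.-A. Absil, R. Sepulchre, P. Van Dooren and R. Mahony, *Cubically convergent iterations for invariant subspace computation*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 70–96.

[BaAG08] C. G. Baker, P.-A. Absil and K. A. Gallivan, *An implicit trust-region method on Riemannian manifolds*, IMA J. Numer. Anal., 28 (2008), pp. 665–689.

[EdAS98] A. Edelman, T. A. Arias and S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 303–353.

[GHJK16] D. Garber, E. Hazan, C. Jin, S. M. Kakade, C. Musco, P. Netrapalli and A. Sidford, *Faster eigenvector computation via shift-and-invert preconditioning*, arXiv:1605.08754, 2016.

[GJKN16] R. Ge, C. Jin, S. M. Kakade, P. Netrapalli and A. Sidford, *Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis*, arXiv:1604.03930, 2016.

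[GoRo24] F. Goyens and C. W. Royer, *Riemannian trust-region methods for strict saddle functions with complexity guarantees*, arXiv:2402.07614, 2024.

[KuWo92] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1094–1122.

[Luen73] D. G. Luenberger, *Introduction to Linear and Nonlinear Programming*, Addison-Wesley, Reading, MA, 1973.

[MaJo19] V. V. Mai and M. Johansson, *Noisy accelerated power method for eigenproblems with applications*, arXiv:1903.08742, 2019.

[Parl80] B. N. Parlett, *The Symmetric Eigenvalue Problem*, Prentice-Hall, Englewood Cliffs, NJ, 1980.

[PaSa81] C. C. Paige and M. A. Saunders, *Towards a generalized singular value decomposition*, SIAM J. Numer. Anal., 18 (1981), pp. 398–405.

[RoOW20] C. W. Royer, M. O'Neill and S. J. Wright, *A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization*, Math. Program., 180 (2020), pp. 451–488.

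[Saad80] Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal., 17 (1980), pp. 687–706.

[SaTo00] A. Sameh and Z. Tong, *The trace minimization method for the symmetric generalized eigenvalue problem*, J. Comput. Appl. Math., 123 (2000), pp. 155–175.

[SaWi82] A. H. Sameh and J. A. Wisniewski, *A trace minimization algorithm for the generalized eigenvalue problem*, SIAM J. Numer. Anal., 19 (1982), pp. 1243–1259.
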